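# On Sensing and Fleet Size Requirements for Visiting Every Target in a Poisson Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fleet of vehicles that sweeps abreast across an $L\times W$ field of Poisson-distributed targets of intensity $\lambda$. The vehicles have constant forward speed, lateral agility $\alpha$, and a shared view of all targets up to a distance $S$ ahead. We ask how many vehicles, and how much sensing range, are needed to visit every target. The critical number of vehicles per unit width is $\rho_c=\sqrt{2\lambda/\alpha}$. For a fixed density $\rho>\rho_c$ and $L,W\gg S\to\infty$, we prove that the best online policy misses an expected fraction $e^{-(1+o(1))\Gamma S}$ of the targets, where

$$
\Gamma=2\alpha\theta\sqrt{\rho^2-\rho_c^2},\qquad \frac{\sinh(\theta/2)}{\theta/2}=\frac{\rho}{\rho_c},\qquad\theta>0.
$$

In the same regime, the probability of visiting every target has a sharp threshold at $S=\log(LW)/\Gamma$. In sufficiently large fields, both results extend to densities with $\rho-\rho_c\gg(\log S)/S$. The converse holds for all policies. The policy that attains the exponent is not claimed to be computationally efficient.

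## I. Introduction

A fixed-wing aircraft that collects data from ground sensors cannot stop, and it has limited ability to move sideways. If the sensors are spread over a wide field, one aircraft must skip nearly all of them. Ma and Karaman [1] modeled this situation as the *maximum-reward motion problem*, and studied how the reward of one vehicle depends on its sensing range and agility.

In some missions no target may be skipped, for example when every suspected crop infection must be photographed. The designer must then send a fleet, and faces a question that does not arise for one vehicle: *How many vehicles are needed to visit every target, and how far ahead must they see?*

If the field is known in advance, the leading-order fleet size follows from classical results. With limited sensing, the fleet must position itself for clusters that it has not yet seen, while serving the targets that it has seen. We determine the exact exponential rate at which sensing range resolves this difficulty.

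### A. Related Work

*1) Maximum-reward motion:* The dynamics, target field and sensing region are those of [1]. For light-tailed rewards, that paper gives a sensing range of order $\log L$ as sufficient for a nearly optimal reward rate, with no matching converse. For Pareto rewards of index below two, it finds that its planner needs a range of order $L$. Varshney [2] studies groups of vehicles in the dual problem of avoiding Poisson obstacles.

*2) Boundary guarding and timed requests:* Smith, Bopardikar and Bullo [3] compare causal and non-causal policies for one vehicle that intercepts Poisson arrivals. Their comparison is informative when the warning time exceeds the time needed to cross the field. Our fields are much wider than this. Offline scheduling of several robots is treated in [4], [5], and adversarial online requests are treated by competitive analysis in [6].

*3) Chain partitions and increasing subsequences:* By Dilworth's theorem [7], the offline fleet size is the largest number of targets no two of which can share a vehicle. In our model this is a longest increasing subsequence. We use its law of large numbers [8], [9] and its tail estimates [10]–[13]. Online chain partitioning, introduced by Kierstead [14], concerns worst-case presentations of a partial order.

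*4) Lookahead in stochastic control:* Logarithmic lookahead requirements also occur in queueing and loss systems [15], [16]. Hiding a burst just beyond the horizon is a familiar way to prove lower bounds there, and our converse uses the same idea.

To our knowledge, the optimal miss rate of a fleet with limited sensing range has not been determined in this model, even up to a constant in the exponent.

### B. Contributions

The results concern fleets above the critical density, in fields that are long and wide compared with $S$. Assumption 1 gives the precise conditions.

- We find the exact miss exponent $\Gamma$, optimized over all online policies (Theorem 1).
- We prove that visiting every target has a sharp threshold at $\Gamma S=\log(LW)$ (Theorem 2). At fixed density, logarithmic sensing range is therefore necessary as well as sufficient.
- For $\log(LW)\ll S\le(LW)^{o(1)}$ and $L,W\ge S^{3/2}$, we find the required fraction of spare vehicles. It is asymptotic to $\log(LW)/(8\sqrt{6\lambda\alpha}\,S)$ (Corollary 2).

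We also show that, at fixed density, the exponent is the same for every positive reward distribution with finite mean. The fleet version of the iterative planner of [1] misses a fraction at least of order $1/S$.

### C. Organization

Section II defines the problem, and Section III collects the tools. Section IV states the results, which are discussed in Section V. The proofs are in the appendices.

## II. Problem Formulation

**Dynamics:** There are $k$ vehicles, each obeying

$$
\dot x_1=v,\qquad |\dot x_2|\le\alpha v,
$$

where $\alpha$ is the agility. They start abreast on the line $x_1=-S$, at lateral positions chosen by the planner. Their paths may meet.

**Targets:** The targets are the points of a planar Poisson process $\Psi$ of intensity $\lambda$ that lie in the field $[0,L]\times[0,W]$. The *fleet density* is $\rho=k/W$.

**Target-sensing region:** When the fleet is at longitudinal position $x_1$, it knows all targets whose first coordinate is at most $x_1+S$. A *policy* determines the current lateral positions from this information and, possibly, from independent randomness.

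**Task:** A target is visited if some vehicle passes through it. We study

$$
M^*=\inf_{\text{policies}}\frac{\mathbb E[\text{number of unvisited targets}]}{\lambda LW},
\qquad
P^*=\sup_{\text{policies}}\mathbb P(\text{all targets are visited}).
$$

## III. Preliminaries: Conflicting Targets and Online Policies

In this section and in the appendices we use the coordinates

$$
t=x_1\sqrt{\lambda\alpha/2},\qquad x=x_2\sqrt{\lambda/(2\alpha)},
$$

and rescale $S,L,W,\rho$ accordingly. This makes $\alpha=1$ and $\lambda=2$. We call $t$ time.

### A. Conflict Sets

Write $(t,x)\prec(t',x')$ if $x'-x>|t'-t|$. No vehicle can visit two such points. A *conflict set* is a set that is totally ordered by $\prec$. For a region $D$ and a point set $\omega$, let $A(D,\omega)$ be the largest size of a conflict set in $D\cap\omega$.

For $z=(t,x)\prec z'=(t',x')$, the *diamond* $\Diamond(z,z')$ is $\{p:z\prec p\prec z'\}$. Its *length* is

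$$
l=\sqrt{(x'-x)^2-(t'-t)^2}.
$$

In the coordinates $(x+t,x-t)$, the diamond is a rectangle of area $l^2$, the process has unit intensity, and conflict sets are increasing sequences. The law of $A(\Diamond(z,z'),\Psi)$ thus depends only on $l$. We write $A_l$ for a variable with this law.

A vehicle that visits a point of $D=\Diamond((t,x),(t,x'))$ must lie in $(x,x')$ at time $t$. Therefore

$$
\#\{\text{unvisited points of }\Psi\cap D\}\ \ge\ A(D,\Psi)-\#\{\text{vehicles in }(x,x')\text{ at time }t\}. \tag{1}
$$

For $\phi>0$ and $y\ge2$, define

$$
g(\phi)=\frac{4\sinh(\phi/2)}{\phi},\qquad
I(y)=\sup_{\phi>0}\phi\,(y-g(\phi))=2y\cosh^{-1}(y/2)-2\sqrt{y^2-4}.
$$

The following estimates are known. Appendix A derives these forms from [8]–[13].

**Lemma 1.**

(a) *The sum of independent copies of $A_l$ and $A_{l'}$ is stochastically dominated by $A_{l+l'}$. Also, $\mathbb EA_l/l\to2$.*

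(b) *For all $l,\phi>0$ and $n\ge0$, we have $\mathbb P(A_l\ge n)\le e^{-\phi(n-g(\phi)l)}$.*

(c) *For each $C>2$ there is $c>0$ such that $\mathbb P(A_l\ge n)\ge c\,l^{-1}e^{-lI(n/l)}$ for all large $l$ and all integers $n\in[2l,Cl]$.*

(d) *There is $c>0$ such that $\mathbb P(A_l\le2l-sl^{1/3})\le e^{-cs^{3/2}}$ for all large $l$ and $s$.*

### B. Conflicts Between Different Futures

Two targets can require different vehicles even when they belong to different realizations of the field. This happens when the realizations cannot be told apart in time.

For finite subsets $\omega,\omega'$ of the field, let $\sigma(\omega,\omega')$ be the earliest time of a point in their symmetric difference, with $\sigma(\omega,\omega)=\infty$. Define

$$
d\big((t,\omega),(t',\omega')\big)=t+t'-2\min\{t,\ t',\ \sigma(\omega,\omega')-S\}.
$$

Let $\mathcal A$ be a Borel family of finite subsets of the field. An *$\mathcal A$-chain* is a finite sequence $(t_i,x_i,\omega_i)$ such that $(t_i,x_i)\in\omega_i\in\mathcal A$ and

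$$
x_{i+1}-x_i>d\big((t_i,\omega_i),(t_{i+1},\omega_{i+1})\big). \tag{2}
$$

**Lemma 2.** *If every $\mathcal A$-chain has at most $k$ terms, then some policy for $k$ vehicles visits all targets whenever the target set belongs to $\mathcal A$.*

The proof, in Appendix B, combines Mirsky's partition argument [17] with McShane's extension formula [18]. The main work of this paper is to find a family $\mathcal A$ that has short chains and that accommodates a Poisson field after very few deletions.

### C. An Inequality for Walks

Let $z_0,\dots,z_m$ be integers with $|z_j-z_{j-1}|=1$, and let $R\ge1$ be an integer. Step $j$ has *level* $\max(z_{j-1},z_j)$. An index $q$ *covers* a step $j$ of level $h$ if $z_i\ge h-R$ throughout the smallest interval of indices containing $q$, $j-1$ and $j$.

**Lemma 3.** *There is a nonempty set $Q$ of indices such that each step $j$ is covered by $n_j\ge1$ elements of $Q$, and*

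$$
\sum_{j=1}^m\left(1-n_j^{-2}\right)\ \ge\ R\,(2|Q|-3).
$$

The proof is in Appendix C. The set $Q$ consists of peaks separated by deep valleys, like the $h$-extrema of Neveu and Pitman [19].

## IV. Analysis of the Fleet Problem

We return to the original units, with $\lambda$ and $\alpha$ fixed.

### A. Fundamental Limits

Let $\rho_c=\sqrt{2\lambda/\alpha}$. The classical law of large numbers shows that no sensing range can compensate for a smaller density.

**Proposition 1.** *If $L,W\to\infty$ and $\limsup\rho<\rho_c$, then $\liminf M^*>0$, even if the whole field is known in advance.*

For $\rho>\rho_c$, put $\varepsilon=\rho/\rho_c-1$. Let $\theta>0$ solve $\sinh(\theta/2)=(1+\varepsilon)\theta/2$, and define

$$
\Gamma=\Gamma(\rho)=2\alpha\theta\sqrt{\rho^2-\rho_c^2}. \tag{3}
$$

As $\varepsilon\to0$, we have $\theta^2\sim24\varepsilon$, and hence

$$
\Gamma\sim8\sqrt{6\lambda\alpha}\;\varepsilon. \tag{4}
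$$

### B. Sensing Requirements

**Assumption 1.** The parameters $k,L,W$ depend on $S$. As $S\to\infty$, the surplus $\varepsilon$ is positive and bounded, and

$$
\frac{\varepsilon S}{\log S}\to\infty,\qquad \frac{\sqrt\varepsilon\,\min(L,W)}{S}\to\infty.
$$

If $\rho$ tends to a constant above $\rho_c$, this says only that $L,W\gg S$.

**Theorem 1 (Miss exponent).** *Under Assumption 1,*

$$
M^*=\exp\big(-(1+o(1))\,\Gamma S\big).
$$

**Theorem 2 (Threshold for visiting every target).** *Under Assumption 1,*

$$
P^*\to1\ \text{ if }\ \liminf\frac{\Gamma S}{\log(LW)}>1,
\qquad
P^*\to0\ \text{ if }\ \limsup\frac{\Gamma S}{\log(LW)}<1.
$$

Appendix D constructs the policy, and Appendix E proves the converses. The other statements in this section are proved in Appendix F.

**Corollary 1 (Required sensing range).** *Suppose that $\rho\to\rho_0\in(\rho_c,\infty)$, that $L,W\to\infty$, and that $\min(L,W)/\log(LW)\to\infty$. Let $S=c\log(LW)$ for a constant $c>0$. Then $P^*\to1$ if $c>1/\Gamma(\rho_0)$, and $P^*\to0$ if $c<1/\Gamma(\rho_0)$.*

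### C. Fleet Size Requirements

**Corollary 2 (Required number of vehicles).** *Suppose that $S\to\infty$, $\log(LW)=o(S)$, $\log S=o(\log(LW))$, and $\min(L,W)\ge S^{3/2}$. The least $k$ for which $P^*\ge1/2$ is*

$$
\rho_cW\left(1+(1+o(1))\,\frac{\log(LW)}{8\sqrt{6\lambda\alpha}\;S}\right).
$$

### D. Rewards and Iterative Planning

Suppose now that the targets carry i.i.d. rewards, which are revealed together with their locations.

**Corollary 3 (Reward tails do not change the exponent).** *Fix a reward distribution on $(0,\infty)$ with finite mean. Suppose that Assumption 1 holds and $\rho\to\rho_0>\rho_c$. Then the least expected uncollected reward, divided by the expected total reward, is $\exp(-(1+o(1))\Gamma S)$.*

Call a policy *iterative* if, at each longitudinal position $jS$, it plans the next stretch of length $S$ and then executes that plan unchanged. This is the planning scheme of [1].

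**Proposition 2.** *If $L\ge S\ge1/(2\alpha\rho)$, then the expected number of targets missed by any iterative policy is at least $\lambda LW/(8\alpha\rho S)$.*

## V. Discussion

*a) On the exponent:* Formula (3) has an informal interpretation. While serving typical targets, the fleet can move at most $\alpha\sqrt{\rho^2-\rho_c^2}$ vehicles across a longitudinal line per unit distance traveled. A newly detected cluster receives help from both sides. Its demand can therefore exceed the local supply by $2\alpha S\sqrt{\rho^2-\rho_c^2}$ vehicles. An excess of $n$ has probability roughly $e^{-\theta n}$, which gives $\Gamma S$.

This explains the converse. The difficulty in attaining the bound is that one policy must prepare for all clusters at once, and visible targets can obstruct the help. Lemma 3 shows that these effects do not lower the exponent.

*b) On agility:* For one vehicle with light-tailed rewards, the optimal reward rate grows as $\sqrt\alpha$ [1]. For a fleet of fixed density, $\Gamma/\alpha$ is strictly increasing in $\alpha$. Doubling the agility thus more than halves the threshold in Corollary 1.

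*c) On computation and scope:* The policy in Appendix D takes an infimum over possible futures, and we do not give an efficient implementation. As in [1], the sensing region is laterally unbounded. We do not treat the window $\varepsilon=O((\log S)/S)$, or fields of width $O(S/\sqrt\varepsilon)$.

## VI. Conclusion

We have extended the model of [1] to a fleet that must visit every target. Above the critical density, in fields that are large relative to the sensing range, one explicit exponent governs both the optimal miss rate and the threshold for complete collection. Attaining this exponent with a fast algorithm remains open.

## Appendix A: Proof for Lemma 1

(a) Place two diamonds tip to tip on a line of constant time, and concatenate their conflict sets. The limit is from [8], [9].

(b) The bound is trivial for $n\le2l$, since $g\ge2$. By [10], $l^{-1}\log\mathbb P(A_l\ge yl)\to-I(y)$ for $y>2$. By (a),

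$$
\mathbb P(A_l\ge n)^j\le\mathbb P(A_{jl}\ge jn).
$$

Letting $j\to\infty$ gives $\mathbb P(A_l\ge n)\le e^{-lI(n/l)}$, which implies the claim.

(c) The variable $A_l$ is distributed as the first row $\pi_1$ of a partition $\pi$ under the Poissonized Plancherel measure with parameter $l^2$. By [11, Theorem 2 and Proposition 2.9],

$$
\mathbb P(A_l\ge n)\ge\mathbb P\big(n-1\in\{\pi_i-i\}_{i\ge1}\big)=\sum_{s\ge0}J_{n+s}(2l)^2\ge J_n(2l)^2,
$$

where $J_n$ is the Bessel function. Put $z=2l/n$, and define $\zeta\ge0$ by $\frac43n\zeta^{3/2}=lI(n/l)$. Uniformly for $z\in[2/C,1]$, the expansion in [20] gives

$$
J_n(nz)=(1+o(1))\left(\frac{4\zeta}{1-z^2}\right)^{1/4}n^{-1/3}\,\mathrm{Ai}(n^{2/3}\zeta).
$$

On this range $\zeta$ is bounded, and the fraction is bounded away from zero. The claim follows from $\mathrm{Ai}(y)\ge c(1+y)^{-1/4}e^{-2y^{3/2}/3}$ for $y\ge0$.

(d) This is [13, Theorem 1.3], which is deduced there from [12]. ∎

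## Appendix B: Proof for Lemma 2

By definition,

$$
\sigma(\omega,\omega'')\ge\min\{\sigma(\omega,\omega'),\sigma(\omega',\omega'')\}. \tag{5}
$$

Write $\xi=(t,\omega)$, and let $\mu(\xi,\xi')$ be the minimum in the definition of $d$. Of the numbers $\mu(\xi,\xi')$ and $\mu(\xi',\xi'')$, the smaller is at most $\mu(\xi,\xi'')$ by (5), and the larger is at most $t'$. Hence $d$ satisfies the triangle inequality.

When the target set is $\omega$, place vehicle $j$ at time $t$ at

$$
f_j(t,\omega)=\min\Big\{W,\ \inf\big[x_j+d\big((t_j,\omega_j),(t,\omega)\big)\big]\Big\}.
$$

The infimum is over all $\mathcal A$-chains with $j$ terms. The strict sublevel sets of $f_j$ are projections of Borel sets, so $f_j$ is universally measurable.

The function $f_j$ is 1-Lipschitz for $d$. Since $d((t,\omega),(t',\omega))=|t-t'|$, it obeys the speed limit. If $\omega$ and $\omega'$ agree up to time $t+S$, then $d((t,\omega),(t,\omega'))=0$. So $f_j$ uses only visible targets.

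Let $(t,x)\in\omega\in\mathcal A$, and let $j\le k$ be the greatest length of a chain ending in $(t,x,\omega)$. Then $f_j(t,\omega)\le x$. If the inequality were strict, some chain with $j$ terms could be extended by $(t,x,\omega)$, contradicting the choice of $j$. Thus vehicle $j$ visits $(t,x)$. ∎

## Appendix C: Proof for Lemma 3

Examine the indices in nonincreasing order of height. Add $v$ to $Q$ unless there is already some $q\in Q$ such that $z\ge z_v-R$ between $v$ and $q$. Applying this rule to the upper endpoint of a step shows that every step is covered.

Write $Q=\{q_1<\dots<q_N\}$. Call $[q_i,q_{i+1}]$ a *valley*, and let $\mu_i$ be the minimum of $z$ on it. The construction gives

$$
\mu_i+R<\min(z_{q_i},z_{q_{i+1}}).
$$

Call the valley *active* at the $R$ integer levels $h$ with $\mu_i<h\le\mu_i+R$. At such a level, it lies in $\{z\ge h-R\}$ and contains at least two steps of level $h$.

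Fix $h$, and let $K$ be a maximal interval of $\{z\ge h-R\}$ that contains $a\ge1$ active valleys. Then $K$ contains at least $a+1$ elements of $Q$. Each of them covers every step of level $h$ in $K$.

Suppose first that $K\ne\{0,\dots,m\}$. Then one endpoint of $K$ has height $h-R<h$. Between this endpoint and the nearest active valley there is a further step of level $h$. The steps of level $h$ in $K$ therefore contribute at least

$$
(2a+1)\left(1-\frac1{(a+1)^2}\right)\ge2a
$$

to the sum in the lemma.

If $K=\{0,\dots,m\}$, they contribute at least $2a(1-(a+1)^{-2})\ge2a-1$. This case requires $\min z<h\le\min z+R$, so it occurs for at most $R$ levels.

Summing over $h$ and $K$ gives at least $2R(N-1)-R$. ∎

## Appendix D: Proof for Theorems 1 and 2, Achievability

In normalized units, put $\kappa=\sqrt{\rho^2-4}$. Then $g(\theta)=\rho$ and $\Gamma=2\theta\kappa$. The function

$$
g(\phi)^2=\frac{8(\cosh\phi-1)}{\phi^2}=4+\frac{\phi^2}{3}+\cdots
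$$

is a power series in $\phi^2$ with positive coefficients. Hence

$$
g(u\theta)^2\le4+u^2\kappa^2\qquad(0<u\le1). \tag{6}
$$

Assumption 1 gives

$$
\theta\asymp\kappa\asymp\sqrt\varepsilon=O(1),\qquad \kappa^2S\gg\log S,\qquad \min(L,W)\gg S/\kappa. \tag{7}
$$

Fix $\eta\in(0,1/4)$, and set

$$
\theta'=(1-\eta)\theta,\qquad \kappa'=(1-\eta)\kappa,\qquad \rho'=\sqrt{4+\kappa'^2},
$$

$$
R=\lceil1/\eta\rceil,\qquad \Delta=\lfloor S/(R+3)\rfloor,\qquad X=\lceil S^2\rceil,
$$

$$
b=\log\big((9X)^4/\eta\big),\qquad H=2(1-2\eta)^2\theta'\kappa'R\Delta.
$$

By (7), for all large $S$,

$$
(R+2)\Delta+2<S,\qquad 2\rho'+\frac{b}{\eta\theta'}\le\eta\kappa'\Delta. \tag{8}
$$

### A. Admissible Target Sets

Divide $[0,\lfloor W\rfloor+1)$ into at most $W/X+2$ half-open *lanes*, with integer endpoints and widths at most $X$. A *box* is the product of a time interval $[(i-4)X,(i+4)X]$ and a lane, where $i$ is an integer with $0\le i\le L/X$.

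For integers $a,a'$ and $y<y'$ with $|a-a'|<y'-y+2$, define the *cell*

$$
D(a,y;a',y')=\Diamond\big((a,y-1),(a',y'+1)\big)\cap\{y\le x<y'\}.
$$

It is a cell *of the box* $B$ if it is contained in $B$ and the points $(a,y)$ and $(a',y')$ lie in the closure of $B$. A box has at most $(9X)^4$ cells.

Define the *surprise* of $\omega$ in $D$ by

$$
Y(D,\omega)=-\log\mathbb P\big(A(D,\Psi)\ge n\big),\qquad\text{evaluated at } n=A(D,\omega).
$$

Define the *cost* of $\omega$ in $B$ by

$$
C_B(\omega)=\max_{\mathcal D}\sum_{D\in\mathcal D}\big(Y(D,\omega)-b\big)_+,
$$

where $\mathcal D$ ranges over families of pairwise disjoint cells of $B$. The cost depends only on $\omega\cap B$, is nondecreasing in $\omega$, and vanishes on the empty set.

Let $\mathcal A$ be the family of finite subsets $\omega$ of the field with $C_B(\omega)\le H$ for every box $B$.

### B. Few Targets Must Be Discarded

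The variable $Y_D=Y(D,\Psi)$ satisfies $\mathbb P(Y_D>y)\le e^{-y}$. Therefore

$$
\mathbb E\big[e^{(1-\eta)(Y_D-b)}\mathbf 1\{Y_D>b\}\big]\le e^{-b}/\eta=(9X)^{-4}.
$$

Summing over all families $\mathcal D$, including the empty one, we have

$$
e^{(1-\eta)C_B(\Psi)}\le\sum_{\mathcal D}\prod_{D\in\mathcal D}e^{(1-\eta)(Y_D-b)}\mathbf 1\{Y_D>b\}.
$$

Disjoint cells are independent, so the expectation of the right side is at most $(1+(9X)^{-4})^{(9X)^4}\le e$. Thus

$$
\mathbb P(C_B(\Psi)>H)\le e^{1-(1-\eta)H}. \tag{9}
$$

Given a target set $\omega$, keep a target $p$ of time $t_p$ if

$$
C_B(\omega\cap\{t\le t_p\})\le H\quad\text{for every box }B\ni p.
$$

Let $\hat\omega$ be the set of kept targets. By considering the latest kept target in each box and using monotonicity, we see that $\hat\omega\in\mathcal A$. Moreover, $\hat\omega$ up to any time is determined by $\omega$ up to that time. The rule therefore uses no additional sensing range.

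Every discarded target lies in a box with $C_B(\Psi)>H$. The number $N$ of Poisson points in a box has mean $\bar N\in[16X,16X^2]$, and

$$
\mathbb E(N-3\bar N)_+\le\mathbb Ee^{N-3\bar N}\le e^{-\bar N}.
$$

Hence $\mathbb E[N;\,C_B(\Psi)>H]\le3\bar Ne^{1-(1-\eta)H}+e^{-\bar N}$ by (9). For large $S$ there are at most $LW$ boxes, and $H=O(S)\le\bar N$. We obtain

$$
\mathbb E[\text{number of discarded targets}]\le O(S^4)\,LW\,e^{-(1-\eta)H}. \tag{10}
$$

### C. Admissible Chains Are Short

**Lemma 4.** *For all large $S$, an $\mathcal A$-chain whose points lie in a lane $[y^-,y^+)$ has at most $\rho'(y^+-y^-)+6\kappa S$ terms.*

*Proof.* Let the chain be $(t_i,x_i,\omega_i)$. Its points form a conflict set, because $d((t,\omega),(t',\omega'))\ge|t-t'|$.

*Step 1: Interpolation.* Put $\mu_i=\min\{t_i,t_{i+1},\sigma(\omega_i,\omega_{i+1})-S\}$. By (2), there is a 1-Lipschitz function $\gamma$ on $[y^-,y^+]$ with $\gamma(x_i)=t_i$ that takes the value $\mu_i$ at some point of $(x_i,x_{i+1})$.

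Attach a target set $\omega(x)\in\mathcal A$ to every $x$ by starting with $\omega_1$ and switching from $\omega_i$ to $\omega_{i+1}$ at that point. Applying (5) to the switches between $x$ and $x'$ gives

$$
\sigma(\omega(x),\omega(x'))\ge S+\min_{[x,x']}\gamma\qquad(x\le x'). \tag{11}
$$

*Step 2: Reduction to a walk.* Set $y_0=y^-$ and $a_0=\lfloor\gamma(y_0)\rfloor$. Let $y_j$ be the first integer in $(y_{j-1},y^+]$ with $|\gamma(y_j)-a_{j-1}|\ge\Delta$. Let $a_j=a_{j-1}\pm\Delta$, with the sign of that displacement. Stop at the index $m$ after which no such integer exists. By induction,

$$
|\gamma(y_j)-a_j|<1,\qquad |\gamma-a_{j-1}|\le\Delta+1\ \text{ on }[y_{j-1},y_j]. \tag{12}
$$

Let $w_j=y_j-y_{j-1}$, and let $N_j$ be the number of chain points with $x_i\in[y_{j-1},y_j)$. By (12), these points lie in the cell

$$
D_j=D(a_{j-1},y_{j-1};a_j,y_j).
$$

If $y_m<y^+$, the remaining points lie in the *final cell* $D(a_m,y_m;\lfloor\gamma(y^+)\rfloor,y^+)$. All these cells are disjoint, and their times are within $2X+2$ of $t_1$. They are therefore cells of a single box $B$, the one with time index $\lfloor t_1/X\rfloor$.

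Apply Lemma 3 to the walk $z_j=(a_j-a_0)/\Delta$, obtaining $Q$ and the numbers $n_j$.

*Step 3: Each covering index pays for the cell.* Suppose that $q$ covers step $j$, and put $h=\max(a_{j-1},a_j)$. By (12), a chain point $(t_i,x_i)\in D_j$ has $t_i\le h+\Delta+1$. Between $x_i$ and $y_q$, the definition of covering and (12) give

$$
\gamma\ge h-(R+1)\Delta-1.
$$

By (8) and (11), $t_i<\sigma(\omega_i,\omega(y_q))$. Hence all $N_j$ chain points in $D_j$ belong to $\omega(y_q)$.

Put $Y_j=-\log\mathbb P(A(D_j,\Psi)\ge N_j)$. We have shown that $Y_j\le Y(D_j,\omega(y_q))$ whenever $q$ covers $j$. Since $C_B(\omega(y_q))\le H$, summing over $q\in Q$ yields

$$
\sum_{j=1}^m n_j\,(Y_j-b)_+\le|Q|\,H. \tag{13}
$$

*Step 4: Counting the points.* The cell $D_j$ lies in a diamond of length $l_j=\sqrt{(w_j+2)^2-\Delta^2}$. For $0<u\le1$, inequality (6) gives $g(u\theta')^2+\kappa'^2(1-u^2)\le\rho'^2$. By Cauchy–Schwarz,

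$$
g(u\theta')\,l_j+\kappa'\sqrt{1-u^2}\,\Delta\le\rho'(w_j+2).
$$

Lemma 1(b) with $\phi=u\theta'$, together with $\sqrt{1-u^2}\ge1-u^2$, now gives

$$
N_j\le\rho'(w_j+2)-\kappa'\Delta(1-u^2)+\frac{Y_j}{u\theta'}. \tag{14}
$$

For step $j$, choose $u=\eta+(1-2\eta)/n_j$. This is a convex combination of $1$, $1/n_j$ and $0$. By concavity,

$$
1-u^2\ge\eta+(1-2\eta)(1-n_j^{-2}).
$$

Also,

$$
\frac{Y_j}{u}\le\frac b\eta+\frac{n_j(Y_j-b)_+}{1-2\eta}.
$$

Substituting these bounds into (14) and using (8), we find

$$
N_j\le\rho'w_j+\frac{n_j(Y_j-b)_+}{(1-2\eta)\theta'}-(1-2\eta)\kappa'\Delta\,(1-n_j^{-2}).
$$

Sum over $j$, and apply (13) and Lemma 3:

$$
\sum_{j=1}^mN_j\le\rho'(y_m-y^-)+\frac{|Q|H}{(1-2\eta)\theta'}-(1-2\eta)\kappa'R\Delta\,(2|Q|-3).
$$

By the choice of $H$, the terms in $|Q|$ cancel. The sum is therefore at most $\rho'(y_m-y^-)+3\kappa S$.

*Step 5: The final cell.* On $[y_m,y^+]$ we have $|\gamma-a_m|\le\Delta+1$. By (8) and (11), all chain points in the final cell belong to $\omega(y_m)$. The surprise of this set in that cell is at most $H+b$. Lemma 1(b) with $\phi=\theta'$ bounds the number of these points by

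$$
\rho'(y^+-y_m+2)+\frac{H+b}{\theta'}\le\rho'(y^+-y_m)+3\kappa S,
$$

where we used (8) and $H/\theta'\le2\kappa S$. Adding the two bounds proves the lemma. ∎

### D. The Policy

The terms of a chain that lie in one lane are consecutive, so they form a chain. By Lemma 4, every $\mathcal A$-chain has at most

$$
\rho'(W+1)+6\kappa S\,(W/X+2)=\rho'W+o(\kappa^2W)
$$

terms, where the equality uses (7). Since $\rho-\rho'\ge\eta\kappa^2/(2\rho)$, this is at most $\rho W=k$ for large $S$.

Run the policy of Lemma 2 on $\hat\omega$. It visits every kept target, so (10) bounds its expected number of misses. We have $\log S=o(\Gamma S)$ and

$$
(1-\eta)H=(1+o(1))\,(1-\eta)^3(1-2\eta)^2\frac{R}{R+3}\,\Gamma S.
$$

Letting $\eta\to0$ proves $M^*\le e^{-(1-o(1))\Gamma S}$. Markov's inequality gives $1-P^*\le2LW\,M^*$, which proves the first half of Theorem 2. ∎

## Appendix E: Proof for Theorems 1 and 2, Converse

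We keep the notation $\kappa,\theta$ and the relations (7). Fix $\eta\in(0,1/4)$. Implied constants may depend on $\eta$, but not on the policy.

### A. Traps

Put $\nu=2\cosh(\theta/2)$. Then $I(\nu)=\theta(\nu-\rho)$, and the power series of $\nu-g(\theta)$ shows that $\nu-\rho\asymp\kappa^2$. Define

$$
h=(1+\eta)S,\qquad w=\frac{\rho h}{\kappa},\qquad \ell_0=\frac{(2+6\eta)\kappa S}{\nu-\rho}.
$$

Both $w$ and $\ell_0$ have order $S/\kappa=o(W)$. We can thus choose $\ell\ge\ell_0$, with $\ell\sim\ell_0$, so that $U=2w+\ell$ divides $W$. Note that $2S<U=O(S^{3/2})$.

The field contains $n=\lfloor L/U\rfloor$ consecutive time slabs of duration $U$, and $n\to\infty$. Divide each slab into $K=W/U$ squares. For a square with middle time $t_0$ and lateral interval $(x,x+U)$, set

$$
z_0=(t_0,x),\quad z_1=(t_0+h,\,x+w),\quad z_2=(t_0+h,\,x+w+\ell),\quad z_3=(t_0,\,x+U).
$$

Call $\Diamond(z_0,z_3)$ a *trap*. It lies inside the square. It contains two *arms*, $\Diamond(z_0,z_1)$ and $\Diamond(z_2,z_3)$, and a *roof*, $\Diamond(z_1,z_2)$. Conflict sets from these three diamonds concatenate.

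We call the trap:

- *light*, if at most $\rho U+\eta\kappa S$ vehicles are in $(x,x+U)$ at time $t_0$;
- *armed*, if each arm contains a conflict set of size at least $\rho w-\kappa h-\eta\kappa S$;
- *loaded*, if the part of the roof with $t>t_0+S$ contains a conflict set of size at least $\nu\ell$.

An armed and loaded trap contains a conflict set of size at least

$$
\rho U-(2+4\eta)\kappa S+(\nu-\rho)\ell\ \ge\ \rho U+2\eta\kappa S.
$$

By (1), a trap with all three properties contains an unvisited target.

### B. Frequency of the Three Properties

*Light traps.* There are $\rho UK$ vehicles. Whatever their positions, the fraction of light traps in a slab is at least

$$
\frac{\eta\kappa S}{\rho U+\eta\kappa S}\asymp\kappa^2.
$$

This exceeds $1/S$ for large $S$.

*Armed traps.* Each arm has length $l=2h/\kappa$, and $2l=\rho w-\kappa h$. Apply Lemma 1(d) with $s=\eta\kappa S/l^{1/3}\asymp(\kappa^2S)^{2/3}$. A trap fails to be armed with probability at most $2e^{-c\kappa^2S}$. By (7), this is at most $1/(4S)$ for large $S$.

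*Loaded traps.* Let $m=\lceil\nu\ell\rceil$. Since $I$ is Lipschitz on bounded intervals, Lemma 1(c) gives

$$
\mathbb P(A_\ell\ge m)\ge c\,\ell^{-1}e^{-\ell I(\nu)}. \tag{15}
$$

We must exclude conflict sets that use a point visible at time $t_0$. Such a point $z$ is at least $\eta S$ earlier than $z_1$ and $z_2$. By concavity, the lengths of $\Diamond(z_1,z)$ and $\Diamond(z,z_2)$ sum to at most

$$
\sqrt{\ell^2-4\eta^2S^2}\le\ell-2\eta^2S^2/\ell.
$$

The roof contains $\ell^2$ points in expectation. Apply the Mecke formula to $z$, followed by Lemma 1(a) and Lemma 1(b) with $\phi=\theta$. The probability that some conflict set of size $m$ in the roof uses a visible point is at most

$$
\ell^2\exp\big(-\theta(m-1)+\theta\rho(\ell-2\eta^2S^2/\ell)\big)
\le\ell^2e^{\theta}\,e^{-\ell I(\nu)}\,e^{-c\kappa^2S}.
$$

By (7), this is negligible compared with (15). Since $\ell I(\nu)\sim(2+6\eta)\theta\kappa S$, the probability $p$ that a trap is loaded satisfies

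$$
p\ge e^{-(1+4\eta)\Gamma S}\qquad\text{for large }S. \tag{16}
$$

### C. No Policy Avoids the Traps

Fix a policy and a slab. Condition on the earlier slabs and on the randomness of the policy. By Markov's inequality, with conditional probability at least $1/2$, at most $K/(2S)$ traps in the slab are unarmed. On this event, at least $K/(2S)$ traps are both light and armed.

Now condition also on all points of the slab except those in the roofs with $t>t_0+S$. This determines the vehicle positions at time $t_0$, and hence which traps are light. It also determines which traps are armed. The traps are still loaded independently, each with probability $p$.

Put $\beta=pK/(2S)$. Given the earlier slabs, the expected number of traps with all three properties is at least $\beta/2$. The probability that there is at least one is at least

$$
\tfrac12(1-e^{-\beta})\ge\tfrac14\min(\beta,1).
$$

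Whether there is one is determined by the points up to the end of the slab and the randomness of the policy. Combining the $n$ slabs therefore gives

$$
M^*\ge\frac{n\beta}{4LW},\qquad P^*\le\exp\big(-\tfrac14\min(n\beta,n)\big).
$$

By (16), $n\ge L/(2U)$, and $\log S=o(\Gamma S)$,

$$
n\beta\ge\frac{pLW}{4SU^2}\ge LW\,e^{-(1+5\eta)\Gamma S}.
$$

Letting $\eta\to0$ proves the lower bound in Theorem 1. If $\limsup\Gamma S/\log(LW)<1$, a sufficiently small $\eta$ gives $n\beta\to\infty$. Since $n\to\infty$ as well, $P^*\to0$. ∎

## Appendix F: Proofs for the Propositions and Corollaries

*Proposition 1.* In normalized units, $\rho\le2-2\delta$ eventually, for some $\delta>0$. By Lemma 1(a), fix $U$ with $\mathbb EA_U\ge(2-\delta)U$. Each slab of duration $U$ contains $\lfloor W/U\rfloor$ disjoint diamonds of length $U$ with tips at its middle time. By (1), its expected number of misses is at least

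$$
\lfloor W/U\rfloor(2-\delta)U-k\ge\delta W-2U.
$$

Sum over the $\lfloor L/U\rfloor$ slabs and divide by $2LW$. ∎

*Corollary 1.* Assumption 1 holds and $\Gamma$ is continuous, so Theorem 2 applies. ∎

*Corollary 2.* In the original units, put $\varepsilon_0=\log(LW)/(8\sqrt{6\lambda\alpha}\,S)$. For fixed $\delta\in(0,1)$, take

$$
k_\pm=\big\lceil\rho_cW\big(1+(1\pm\delta)\varepsilon_0\big)\big\rceil.
$$

The hypotheses give $\varepsilon_0\to0$ and $\varepsilon_0W\to\infty$, and they imply Assumption 1 for both choices. By (4), $\Gamma S/\log(LW)\to1\pm\delta$. Theorem 2 and the monotonicity of $P^*$ in $k$ complete the proof. ∎

*Corollary 3.* A policy that ignores the rewards loses, in expectation, the mean reward for each missed target. Theorem 1 thus gives the upper bound.

For the lower bound, consider only the targets whose reward $r$ is at least $\delta$. They form a Poisson process of intensity $\lambda_\delta=\lambda\,\mathbb P(r\ge\delta)$. Their rewards, listed in time order, and all other targets are independent of this process. Any policy is therefore a randomized policy for it. Each miss costs at least $\delta$, so Theorem 1 gives a lower bound with the exponent (3) computed at intensity $\lambda_\delta$. Let $\delta\to0$ and use the continuity of (3) in $\lambda$. ∎

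*Proposition 2.* Work in normalized units, and put $\tau=1/(2\rho)\le S$. The positions at time $jS$ were planned at time $(j-1)S$, so they are independent of all targets later than $jS$.

In the strip $(jS,jS+\tau]\times[0,W]$, the vehicles can reach an area of at most $k\tau^2=W\tau/2$. The rest of the strip contains at least $W\tau$ targets in expectation. The field contains at least $\lfloor L/S\rfloor\ge L/(2S)$ such strips. The expected number of misses, divided by $2LW$, is therefore at least $1/(8\rho S)$. In the original units this is $1/(8\alpha\rho S)$. ∎
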